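# EXPLORATION CREATES MEMORY: A SHARP LAW FOR MIRROR DESCENT IN FILTER-STABLE POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A contractive Bayes filter makes old observations nearly useless for control. We ask whether policy optimization then ignores them. We study the update underlying Gate-Aware Memory Policy Optimization (GAMPO), with an exact critic and exact projection. An exponential teacher is mixed with the uniform policy at weight $\gamma$, and the mixture is the base of the next teacher. For small step sizes, horizons at most $K$, and $\gamma\le K^{-\nu}$ with $\nu>1$, the worst-case memory length after $K$ updates is $\Theta(\log K+K/\log(1/\gamma))$. Polynomially small exploration thus raises the memory from logarithmic to nearly linear. The lower bound holds with two actions, at every step size and every positive filter contraction rate. In it, the policy recalls almost perfectly a cue that is irrelevant to optimal control. With a large action set, the same effect occurs under GAMPO's decaying schedule. For small steps and constant $\gamma$, building the teacher from the unmixed actor restores logarithmic memory.

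## 1 INTRODUCTION

If the belief of a partially observable Markov decision process (POMDP) forgets geometrically, a short window suffices for near-optimal control (Kara & Yüksel, 2022; Golowich et al., 2023). Policy-gradient analyses use this fact by imposing a window on the learner (Cayci et al., 2022; Anjarlekar et al., 2025). A recurrent actor has no imposed window. The memory it needs to follow its training targets depends on the update that produces those targets.

GAMPO (Anonymous, 2027) brings the relevant objects together. It assumes a contractive filter and a Lipschitz belief head, audits the actor's memory tail, and fits the actor to an exponential teacher. It also constructs each teacher from the deployed policy, which already contains an exploration mixture. Its analysis charges this mixture an additive regret term. We ask a different question: *how much memory does this update itself put into the policy?*

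Without mixing, the update is natural policy gradient (Kakade, 2001; Agarwal et al., 2021). With mixing, it runs Fixed Share at every history (Herbster & Warmuth, 1998; Cesa-Bianchi et al., 2012). Fixed Share is designed to forget, so one might expect it to reduce sensitivity. Across several stages it can do the opposite. A decision that forgets a perturbation also loses the later response that would have cancelled it, and earlier stages accumulate the remainder. For small steps, the resulting worst-case memory length is

$$\Theta\!\left(\log K+\frac{K}{\log(1/\gamma)}\right).$$

Even $\gamma=e^{-\sqrt K}$, whose contribution to the regret bound is negligible, gives memory of order $\sqrt K$.

The closest results we know concern updates without this feedback. Müller & Cayci (2024) identify the natural-gradient flow with the entropy-regularized solution path. Vansover-Hager et al. (2026) show that mirror descent can amplify changes of initialization exponentially, in the entropic case through coordinates of small mass. Here the initialization is uniform, and the amplification is caused by the floor placed under such coordinates. Table 1 summarizes these comparisons.

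We prove (i) a memory upper bound for the mixed iteration, and a logarithmic bound for a modified teacher; (ii) a construction that recalls an irrelevant cue at every step size; and (iii) the sharp law above.

## 2 Problem and Policy Memory

Consider an episodic POMDP with horizon $H$ and finite state, observation, reward, and action sets. Kernels and action sets may depend on the stage. Rewards are nonnegative, and every episode has total return at most one. The history $H_h$ consists of the tuples $(Y_s,A_{s-1},R_{s-1})$ for $s\le h$. Its belief is $b_h$, and $\Phi_\tau$ is the Bayes update for a tuple $\tau$. We consider only histories that are feasible under some policy.

**Assumption 1 (Contractive filter).** *For some $\rho\in(0,1)$, any two reachable beliefs $b,b'$ at the same stage satisfy*
$$\mathrm{TV}(\Phi_\tau b,\Phi_\tau b')\le\rho\,\mathrm{TV}(b,b')$$
*for every tuple $\tau$ that is possible under both.*

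This follows from Assumption 4 of Anonymous (2027), which also requires positive Bayes normalizers. Section B.7 shows that our memory lower bounds survive that requirement.

Let $u$ be the uniform policy. Starting from $\pi_0=u$, with step size $\eta>0$, iterate

$$\widetilde\pi_{k+1,h}(a\mid H_h)\propto\pi_{k,h}(a\mid H_h)\,e^{\eta Q_h^{\pi_k}(H_h,a)},\qquad \pi_{k+1}=(1-\gamma_{k+1})\widetilde\pi_{k+1}+\gamma_{k+1}u.\tag{1}$$

These are GAMPO's Equations (8) and (10) with no critic or projection error and a constant batch size absorbed into $\eta$. We use two exploration schedules:

- **(C)** $\gamma_k=\gamma$, where $0\le\gamma\le K^{-\nu}$ and $\nu>1$.
- **(P)** $\gamma_k=\gamma_0(k+1)^{-\nu}$, where $0<\gamma_0<1$ and $\nu>0$. GAMPO's experiments use $\gamma_0=0.1$ and $\nu=1/2$.

Put $L=\log(1/\gamma_K)$, with $K/L=0$ when $\gamma=0$. In both cases $L\ge\nu\log K$.

**Definition 2 (Memory length).** *For $\epsilon\in(0,1)$, let $m_\epsilon(\pi)$ be the least $m$ such that*
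$$\mathrm{TV}\{\pi_h(\cdot\mid H_h),\pi_h(\cdot\mid H_h')\}\le\epsilon$$
*at every stage $h$, whenever $H_h$ and $H_h'$ share their last $\min\{m,h\}$ tuples.*

The parameters $\eta,\rho,\epsilon,\nu,\gamma_0$ are fixed, and constants may depend on them. Asymptotic notation refers to $K\to\infty$ and is uniform in everything else, including $\gamma$.

## 3 Belief Sensitivity and Memory Bounds

Each iterate depends on the history only through the belief. Its memory is therefore controlled by its Lipschitz constant in the belief.

**Theorem 3 (Sensitivity of the mixed iteration).** *Suppose $\rho(1+2\eta)<1$. There is a constant $C$ such that, under Assumption 1 and schedule (C), for all large $K$ and all $H\le K$,*
$$\mathrm{TV}\{\pi_{K,h}(\cdot\mid b),\pi_{K,h}(\cdot\mid b')\}\le CKe^{CK/L}\,\mathrm{TV}(b,b')$$
*for all reachable stage-$h$ beliefs. Hence $m_\epsilon(\pi_K)=O(\log K+K/L)$.*

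The constants do not depend on the numbers of states, observations, or actions. Policy improvement makes the sensitivity terms of successive epochs telescope. Mixing needs order $L$ epochs to disturb this cancellation, and each such period costs a constant factor.

The exponential factor disappears if exploration is kept out of the teacher's base policy:

$$\bar\pi_{k+1,h}\propto\bar\pi_{k,h}\,e^{\eta Q_h^{\pi_k}},\qquad \pi_k=(1-\gamma)\bar\pi_k+\gamma u,\qquad\bar\pi_0=u.\tag{2}$$

**Proposition 4 (Unmixed teacher).** *Under Assumption 1 with $\rho(1+2\eta)<1$, for every horizon and every constant $\gamma\in[0,1]$, iteration (2) satisfies*
$$m_\epsilon(\pi_K)\le\frac{\log K}{\log(1/\rho)}+O(1).$$

Both iterations deploy an exploring policy and evaluate that policy. Only (1) feeds the mixture back into the base.

## 4 From Exploration to Unrewarded Recall

**Theorem 5 (Recall of an irrelevant cue).** *Fix any $\eta>0$ and $\rho\in(0,1)$. Use schedule (C) with $\gamma>0$, or schedule (P). There is $c>0$ such that, for all large $K$ and every integer $1\le n\le cK/L$, some POMDP with $H\le K$ satisfies Assumption 1 and has these properties:*

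1. *The first observation reveals a uniform binary cue. The next $n$ observations are constant.*
2. *The optimal action values do not depend on the cue. At stage $n+1$, the two cues give beliefs at distance $\rho^n$.*
3. *At stage $n+1$, the policy $\pi_K$ plays the cue with probability greater than $(1+\epsilon)/2$.*

*In particular, $m_\epsilon(\pi_K)>n$. Under (C), every stage has two actions. Under (P), $H=3n+3$, the last stage has $e^{O(K)}$ actions, and all other stages have two.*

The environment has two symmetric tracks. The cue creates an exponentially small gap between their values under the current policy. Moving backward through the episode, this gap passes through $n$ levels of two decisions each.

The first decision, a *repeater*, stores the accumulated gap in its logit. Other parts of the environment are learned at prescribed epochs and move this logit back and forth $N$ times, always away from the exploration floor. Each passage through zero emits a copy of the stored gap. The copies alternate in sign.

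The second decision, a *rectifier*, changes track between copies so that they add. Between copies it is pressed against the exploration floor. This erases the perturbation in its own logit, which would otherwise be returned at the next change of track.

One level multiplies the gap by about $N/2$ and takes $O(L)$ epochs. The constant $N$ is arbitrary, so the gain can exceed any fixed filter contraction.

The theorem also constrains recurrent actors. Proposition 1 of Anonymous (2027) gives $\|Z_h-Z_h'\|_2\le D_X\Gamma_{h,1}$ when only the first input changes, where $D_X$ is the input diameter and $\Gamma_{h,1}$ is the full-path envelope. Suppose an actor has an $L_Z$-Lipschitz action map and matches $\pi_K$ within total variation $\epsilon/4$ at stage $n+1$. The triangle inequality then forces $L_ZD_X\Gamma_{n+1,1}\ge\epsilon/2$. Likewise, a belief head representing $\pi_K$ needs Lipschitz constant at least $\epsilon\rho^{-n}$.

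## 5 Sharp Memory Law

Let $M(K,\gamma)$ be the largest value of $m_\epsilon(\pi_K)$ under (1), over all POMDPs with $H\le K$ that satisfy Assumption 1.

**Theorem 6 (Worst-case memory).** *Suppose $\rho(1+2\eta)<1$ and $\nu>1$. Uniformly over constant mixing weights $0\le\gamma\le K^{-\nu}$,*
$$M(K,\gamma)=\Theta\!\left(\log K+\frac K{\log(1/\gamma)}\right).$$
*The lower bound holds for every $\eta>0$ and uses two actions.*

Thus $\gamma=K^{-2}$ gives memory $\Theta(K/\log K)$. Within the stated range, the memory is logarithmic exactly when $\gamma\le e^{-\Omega(K/\log K)}$.

## 6 Discussion and Conclusion

Filter stability limits the memory that control requires, but the training targets can require exponentially more. A long memory tail in an actor that fits its targets exactly therefore does not show that the task has long-range structure. No fixed reduction of the step size removes the effect. For small steps and constant exploration, Equation (2) does.

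These are worst-case statements about exact updates. The environment depends on $K$, $\eta$, and the schedule, and we claim no loss of value. We also do not claim that this mechanism explains GAMPO's experiments. For schedule (P) we prove only the lower bound $\Omega(K/\log K)$. A matching upper bound, and the behavior of the $k^{-1/2}$ schedule with boundedly many actions, remain open.

# SUPPLEMENTARY MATERIAL

## A Relation to Prior Work and Scope

Table 1: Nearest results and what is added here.

| Line of work | Known object | Added here |
|---|---|---|
| Kara & Yüksel (2022); Golowich et al. (2023) | Memory sufficient for near-optimal control | Memory of the optimization iterates |
| Cayci et al. (2022); Anjarlekar et al. (2025) | Learning with an imposed window | The window that unrestricted iterates use |
| Herbster & Warmuth (1998) | Tracking regret of one mixed learner | Sensitivity of such learners composed across stages |
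| Müller & Cayci (2024); Vansover-Hager et al. (2026) | Implicit bias; sensitivity to initialization | Amplification caused by mixing, with its sharp order |
| Anonymous (2027) | Assumed head Lipschitz constant; regret cost of mixing | Upper and lower bounds on that constant for the exact iterates |

Two ingredients are standard: backward propagation of Lipschitz constants (Hinderer, 2005) and the use of chains to delay learning (see Li et al., 2021). The repeater and rectifier are modeled on an electronic charge pump. All estimates needed below are proved directly.

## B Proofs

### B.1 One decision point without mixing

Dots denote derivatives with respect to a scalar parameter.

**Lemma 7 (Telescoping sensitivity).** *Let $q_j=\mathrm{softmax}(\vartheta_j)$ and $\vartheta_{j+1}=\vartheta_j+g_j$ for $i\le j<k$. Suppose $g_j\in[0,\eta]^{\mathcal A}$ and $g_j\ge g_{j-1}-\beta\mathbf 1$ for some $\beta\ge0$. With $\chi_j=\dot\vartheta_j$, the derivative of $\sum_{j=i}^{k-1}\langle q_j,g_j\rangle$ has absolute value at most*
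$$\{1+2\eta+2(k-i)\beta\}\max_{i\le j\le k}\|\chi_j\|_\infty+(1+\eta)\|\chi_i\|_\infty.$$

*Proof.* Put $C_j=\mathrm{diag}(q_j)-q_jq_j^\top$. Summation by parts writes the derivative as
$$\langle q_{k-1},\chi_k\rangle+\langle C_ig_i-q_i,\chi_i\rangle+\sum_{j=i+1}^{k-1}\langle w_j,\chi_j\rangle,$$
where
$$w_j=(q_{j-1}-q_j+C_jg_{j-1})+C_j(g_j-g_{j-1}).$$

Let $q(t)=\mathrm{softmax}(\vartheta_{j-1}+tg_{j-1})$. The first part of $w_j$ equals $\int_0^1t\,q''(t)\,dt$, and
$$\|q''(t)\|_1\le2\,\mathrm{Var}_{q(t)}(g_{j-1})=2\tfrac{d}{dt}\langle q(t),g_{j-1}\rangle.$$
Its $\ell_1$ norm is therefore at most $2\langle q_j-q_{j-1},g_{j-1}\rangle$.

The second part equals $C_jr$ with $r=g_j-g_{j-1}+\beta\mathbf 1\ge0$, so its norm is at most $2\langle q_j,r\rangle$. Thus
$$\|w_j\|_1\le2\{\langle q_j,g_j\rangle-\langle q_{j-1},g_{j-1}\rangle\}+2\beta.$$
These bounds sum to at most $2\eta+2(k-i)\beta$. Finally, $\|C_ig_i-q_i\|_1\le1+\eta$. □

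### B.2 One decision point with mixing

Let $F(p,g)=p\odot e^g/\langle p,e^g\rangle$. Given payoffs $g_0,\dots,g_{K-1}$, put $p_0=u$ and
$$p_{j+1}=(1-\gamma)F(p_j,g_j)+\gamma u,\qquad\theta_k=\sum_{j<k}g_j,\qquad S_k=\sum_{j<k}\langle p_j,g_j\rangle.$$
For a sequence $x$, write $\|x\|_\mu=\max_{k\le K}e^{-\mu k}\|x_k\|_\infty$.

**Lemma 8 (Weighted sensitivity).** *Fix $G>1+2\eta$. Under (C), for large $K$ there is $\mu\ge0$ with $\mu K=O(1+K/L)$ such that the following holds. Any two payoff sequences in $[0,\eta]^{\mathcal A}$ that each obey $g_j\ge g_{j-1}-\eta K\gamma\mathbf 1$ satisfy*
$$\|S-S'\|_\mu\le G\|\theta-\theta'\|_\mu,\qquad\|\log p-\log p'\|_\mu\le6\|\theta-\theta'\|_\mu.$$

*Proof.* The admissible sequences form a convex set, so it suffices to bound derivatives along a segment. Let $\Lambda_k=\sum_{j<k}\log\langle p_j,e^{g_j}\rangle$, and let $\psi_j$ be the derivative of $\log p_j$. Set
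$$X=\|\dot\theta\|_\mu,\qquad Y=\|\dot\Lambda\|_\mu,\qquad Z=\|\dot S\|_\mu.$$

Fix an action $a$ and put $r_j=\dot\theta_j(a)-\dot\Lambda_j$. Then
$$\psi_{j+1}(a)=t_j\{\psi_j(a)+r_{j+1}-r_j\},\qquad t_j=\frac{(1-\gamma)F(p_j,g_j)(a)}{p_{j+1}(a)}\in[0,1].$$
Hence $r_{j+1}-\psi_{j+1}(a)$ is a convex combination of $r_j-\psi_j(a)$ and $r_{j+1}$. Since $r_0=\psi_0(a)=0$, induction gives
$$\|\psi_j\|_\infty\le2e^{\mu j}(X+Y).\tag{3}$$

We next compare with an unmixed run over at most $J$ epochs. Fix $k\ge1$, put $i=\max\{k-J,0\}$, and define $q_i=p_i$ and $q_{j+1}=F(q_j,g_j)$. The functions $F$, $\langle p,g\rangle$, and $\log\langle p,e^g\rangle$ have first and second derivatives bounded in the $\ell_1\times\ell_\infty$ norm by a constant depending only on $\eta$. With $R=\|\dot p_i\|_1+\max_{i\le j<k}\|\dot g_j\|_\infty$, it follows that
$$\|p_{j+1}-q_{j+1}\|_1\le C\|p_j-q_j\|_1+2\gamma,\qquad\|\dot q_{j+1}\|_1\le C(\|\dot q_j\|_1+R),$$
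$$\|\dot p_{j+1}-\dot q_{j+1}\|_1\le C\|\dot p_j-\dot q_j\|_1+C(\|p_j-q_j\|_1+\gamma)(\|\dot q_j\|_1+R).$$
Consequently, replacing $p_j$ by $q_j$ changes each of $\dot S_k-\dot S_i$ and $\dot\Lambda_k-\dot\Lambda_i$ by at most $\gamma C_1^JR$, for a constant $C_1\ge2$.

Take $J=\min\{K,\lfloor L/(2\log C_1)\rfloor\}$. By (3), this error is at most $4\sqrt\gamma\,e^{\mu k}(X+Y)$. Also $JK\gamma=o(1)$, because $K\gamma\le\gamma^{1-1/\nu}$ and $J\le L$.

Fix $\delta\in(0,1/20]$ and put $\mu=\log(1/\delta)/J$. Either $i=0$ and $\psi_i,\dot\theta_i,\dot\Lambda_i,\dot S_i$ all vanish, or $e^{\mu i}=\delta e^{\mu k}$. The unmixed run has logits $\vartheta_j=\log p_i+\theta_j-\theta_i$, whose derivatives obey
$$\|\chi_j\|_\infty\le e^{\mu k}\{X+\delta(3X+2Y)\},\qquad\|\chi_i\|_\infty\le2\delta e^{\mu k}(X+Y).$$

The unmixed version of $\Lambda_k-\Lambda_i$ is $\log\sum_ae^{\vartheta_k(a)}$, with derivative $\langle q_k,\chi_k\rangle$. Maximizing over $k$ gives
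$$Y\le X+(3\delta+4\sqrt\gamma)(X+Y).$$
So $Y\le2X$ for large $K$, and (3) proves the second claim. Lemma 7 now gives
$$(1-\delta)Z\le\{(1+2\eta)(1+7\delta)+6(1+\eta)\delta+o(1)\}X.$$
A sufficiently small constant $\delta$ yields $Z\le GX$. □

### B.3 Propagation across stages

To prove Theorem 3, choose $G>1+2\eta$ with $\rho G<1$. By induction on $k$, both $\pi_{k,h}$ and $Q_h^{\pi_k}$ are functions of the belief.

Exponential tilting does not decrease the mean of $Q_h^{\pi_k}$, so backward induction gives $Q^{\widetilde\pi_{k+1}}\ge Q^{\pi_k}$. Mixing alters an episode with probability at most $H\gamma$. Therefore $Q^{\pi_{k+1}}\ge Q^{\pi_k}-K\gamma$, and Lemma 8 applies to $g_j=\eta Q_h^{\pi_j}(b,\cdot)$.

Denote the resulting sums by $\theta_{k,h}(b)$ and $S_{k,h}(b)$, with $S_{k,H+1}=0$. Summing the Bellman equation over epochs gives
$$\theta_{k,h}(b)(a)=\sum_{r,y}\mathbb P(r,y\mid b,a)\{\eta kr+S_{k,h+1}(\Phi_{(y,a,r)}b)\}.$$
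The expression in braces lies in $[0,\eta k]$. The laws $\mathbb P(\cdot\mid b,a)$ and $\mathbb P(\cdot\mid b',a)$ are within total variation $\mathrm{TV}(b,b')$, and Assumption 1 applies on their common part.

Let $\ell_h$ be the Lipschitz constant of $b\mapsto\theta_{\cdot,h}(b)$ from total variation to $\|\cdot\|_\mu$. We obtain
$$\ell_h\le\eta K+\rho G\ell_{h+1},\qquad\text{hence}\qquad\ell_h\le\frac{\eta K}{1-\rho G}.\tag{4}$$
Since $\mathrm{TV}(p,p')\le\|\log p-\log p'\|_\infty$, the policy $\pi_{K,h}$ is $6e^{\mu K}\ell_h$-Lipschitz. Histories sharing their last $m$ tuples have beliefs within $\rho^m$. This proves the theorem. □

For Proposition 4, iteration (2) satisfies
$$\langle\pi_{k+1}-\pi_k,Q^{\pi_k}\rangle=(1-\gamma)\langle\bar\pi_{k+1}-\bar\pi_k,Q^{\pi_k}\rangle\ge0$$
at every history, so $Q^{\pi_k}$ is nondecreasing in $k$. At each belief,
$$S_k=(1-\gamma)\sum_{j<k}\langle\bar\pi_j,g_j\rangle+\gamma\langle u,\theta_k\rangle.$$
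Apply Lemma 7 along segments, with $i=0$, $\beta=0$, and $\chi_0=0$. This gives (4) with $\mu=0$ and $G=1+2\eta$. Finally, $\bar\pi_K=\mathrm{softmax}(\theta_K)$, and softmax is 1-Lipschitz from $\ell_\infty$ to total variation. □

### B.4 Binary decisions and timers

For Theorem 5 we may assume $\eta\le1/4$, since scaling down the rewards scales down the effective step size.

Let $\sigma$ be the logistic function. At a binary decision, let $\sigma(x_j)$ be the probability of action 1 under $\pi_j$, and put $d_j=\eta\{Q^{\pi_j}(1)-Q^{\pi_j}(0)\}$. Equation (1) becomes
$$x_0=0,\qquad x_{j+1}=f_j(x_j+d_j),\qquad f_j(y)=\log\frac{e^y+\varepsilon_j}{1+\varepsilon_je^y},\qquad\varepsilon_j=\frac{\gamma_{j+1}}{2-\gamma_{j+1}}.\tag{5}$$
For $K/8\le j<K$ we have $\varepsilon_j=\Theta(e^{-L})$. The map $f_j$ is odd, with $0\le f_j'\le1$ and $|f_j|\le\log(1/\varepsilon_j)$. Direct calculation also gives
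$$|f_j(y)-y|+|1-f_j'(y)|\le3\varepsilon_je^{|y|},\qquad\sigma'(f_j(y))f_j'(y)=(1-\gamma_{j+1})\sigma'(y).\tag{6}$$

Under (C), if all $d_j\ge0$ and $S_j=\sum_{l<j}d_l$, then for $i\le j$,
$$\tfrac12\le\sigma(x_j)\le\sigma(S_j),\qquad\sigma(x_j)\ge\sigma(S_j-S_i)-(j-i)\gamma.\tag{7}$$
The first statement follows from $0\le f_j(y)\le y$ for $y\ge0$. For the second, a nonnegative tilt is increasing and 1-Lipschitz on probabilities in $[1/2,1]$, and each mixing step costs at most $\gamma$.

**Lemma 9 (Timers).** *There is a constant $B$ such that, for large $K$ and each integer $t\in[K/2,K]$, some fully observed task with terminal reward and optimal value one has values $\tau_j^t$ under $\pi_j$ satisfying*
$$\tau_j^t\le Be^{-(t-j)/B}\quad(j<t),\qquad1-\tau_j^t\le Be^{-(j-t)/B}+o(1)\quad(t\le j\le K).$$
*Under (C), it consists of at most $K/2$ binary decisions. Under (P), it is one decision with $e^{O(K)}$ actions.*

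*Proof under (C).* Task 0 pays one. In task $r+1$, action 1 enters task $r$ and action 0 pays zero. Let $v_j^r$ be the value of task $r$, and put $S_j^r=\eta\sum_{l<j}v_l^r$. By (7) and comparison of a left Riemann sum with its integral,
$$\tfrac12S_j^r\le S_j^{r+1}\le\log\frac{1+e^{S_j^r}}2.\tag{8}$$
In particular,
$$1-e^{-S_j^{r+1}}\le\sigma(S_j^r)(1-e^{-S_j^r}).\tag{9}$$

Choose an integer $J=O(\log K)$ with $(1+\eta/2)^J\ge2K^4$, and put $\zeta=2(K^{-2}+J\gamma)$. Then $K\zeta=o(1)$. We claim that, for $r\le K$,
$$v_j^r\ge(1-\zeta)^r(1-e^{-S_j^r}).\tag{10}$$
This is clear for $r=0$. Assume it for $r$, drop the superscript, and put $U_j=e^{S_j}-1$. Since $(1-\zeta)^r\ge1/2$,
$$U_{j+1}\ge U_j+e^{S_j}\eta v_j\ge(1+\eta/2)U_j.\tag{11}$$
Take $i=\max\{j-J,0\}$. Either $S_i\le K^{-2}$, or (11) gives
$$e^{S_j-S_i}\ge(1+\eta/2)^J\frac{U_i}{1+U_i}\ge K^2.$$
In both cases $\sigma(S_j-S_i)\ge\sigma(S_j)-K^{-2}$. By (7), task $r+1$ takes action 1 with probability at least $(1-\zeta)\sigma(S_j)$. Equation (9) completes the induction.

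Choose the least $r$ with $S_t^r\le1$. Equation (8) gives $e^{S_t^r}-1\le2^{-r}e^{\eta t}$ for every $r$, so this least value is at most $\eta K/\log2+1\le K/2$. The same equation gives $S_t^r\ge1/2$, so $U_t\in[1/2,2]$. For $j<t$, use $\eta v_j\le U_{j+1}$ and (11). For $j\ge t$, use $1-v_j\le K\zeta+1/(1+U_j)$ and (11).

*Proof under (P).* Let a fraction $q=2^{-r}$ of the actions pay one and the rest pay zero. The value obeys $v_0=q$ and
$$v_{j+1}=(1-\gamma_{j+1})\frac{e^\eta v_j}{1+(e^\eta-1)v_j}+\gamma_{j+1}q.$$
Define $P_0=1$ and $P_{j+1}=(1-\gamma_{j+1})e^\eta P_j+\gamma_{j+1}$. Then $v_j\le qP_j$, $1\le P_j\le e^{\eta j}$, and $P_{j+1}/P_j\to e^\eta$. Choose $r=O(K)$ with $qP_t\in(1/2,1]$. It follows that $v_j=O(e^{-\eta(t-j)/2})$ for $j\le t$.

At step $j$, the ratio $v_j/(qP_j)$ decreases by a factor of at most $1+(e^\eta-1)v_j$. Since $\sum_{j<t}v_j=O(1)$, we get $v_t\ge c_0$ for a constant $c_0\in(0,1/2]$. For $j\ge t$,
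$$1-v_{j+1}\le\frac{1-v_j}{1+(e^\eta-1)v_j}+o(1).$$
Thus $v_j$ stays at least $c_0$, and $1-v_j$ decays geometrically up to $o(1)$. One action set of size $2^{O(K)}$ serves every $t$. □

### B.5 The environment

Fix an even integer $N\ge4\rho^{-3}$ and a constant $E^\star$ with $\tanh(E^\star/5)>\epsilon$. Put
$$\kappa=\min\left\{\frac1{100},\frac\eta{4N+8}\right\},\qquad T=\left\lceil\frac{2L}{3\kappa}\right\rceil.$$
Take $c$ small enough that $(5Nn+3)T\le K/48$ whenever $1\le n\le cK/L$.

**Slots.** Working backward from $K$, divide the epochs into *slots* of length $T$. Stop at the first boundary $K_0\le K/4$, and call $[0,K_0)$ the *initial segment*. The *mass* of a sequence $\Delta$ on a set of epochs is $\sum|\Delta_j|$ over that set. Its mass on slot $s$ is written $|\Delta|_s$.

**Programs.** A program assigns $w_s\in\{-1,0,1\}$ to each slot. Let $W_0$ be the single slot ending at $K-5NnT$. For level $i=1,\dots,n$, number the slots so that the window $W_{i-1}$ ends with slot 0, and put $W_i=\{3,\dots,5N\}$. Then $W_n$ ends at epoch $K$. Level $i$ uses two programs:

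- *Repeater.* Set $w_s=1$ on the slot just before $W_{i-1}$, and $w_{5r}=(-1)^{r+1}$ for $1\le r\le N$. Set $w_s=0$ on all other slots from the start of $W_{i-1}$ through slot $5N$. Set $w_s=-1$ elsewhere.
- *Rectifier.* Set $w_s=(-1)^{r+1}$ for $5r-3\le s\le5r+1$ and $1\le r\le N$. Set $w_s=-1$ elsewhere.

As a function of the epoch $j<K$, each program equals $-1$ plus at most $2N+3$ signed steps $\pm\mathbf 1\{j\ge t\}$, with $t\in[K/2,K]$.

We realize a program by two lotteries. Lottery 1 enters the timer of each positive step with probability $2\kappa/\eta$. Lottery 0 does the same for each negative step, and also pays a sure reward with probability $2\kappa/\eta$. All remaining probability pays zero. Let $c_j$ be $\eta/2$ times the value of lottery 1 minus that of lottery 0, under $\pi_j$. Lemma 9 gives
$$\sum_{j\in s}|c_j-\kappa w_s|=o(T),\qquad c_j=\kappa w_s+o(1)\ \text{ on the middle half of slot }s.\tag{12}$$
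The same estimates hold, with $w=-1$, on the $3T$ epochs before $K_0$.

**Switches.** A switch is a pair of positions $\pm$ at one stage, followed by a pair $\pm$ at the next. At position $\pm$, action 1 moves to the next position $\pm$ with probability $1/2$ and otherwise plays lottery 1. Action 0 moves to the next position $\mp$ with probability $1/2$ and otherwise plays lottery 0.

**The POMDP.** The state consists of an observed position and a hidden sign. The sign starts uniform and is observed only at stage 1. At each transition it is kept with probability $\rho$ and otherwise redrawn uniformly. The positions are arranged as follows.

- Stages $1,\dots,n$ are idle, meaning that both actions have the same effect.
- Stage $n+1$ is a query. Action 1 enters track $+$ and action 0 enters track $-$.
- Stages $n+2,\dots,3n+1$ contain the switches, in the order rectifier $n$, repeater $n$, …, rectifier 1, repeater 1.
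- At stage $3n+2$, either action leads from either track to the timer for the start or the end of $W_0$. The earlier timer has probability $(1+\omega)/2$ if the hidden sign agrees with the track and $(1-\omega)/2$ otherwise. The parameter $\omega\in[0,1]$ is chosen in Section B.7. After this stage the sign is redrawn at every position.

Timers are copied as needed and padded with idle stages. All reward is paid at the last stage. The horizon and action counts are as stated in Theorem 5.

After a common tuple, two beliefs have the same position. Their sign marginals have contracted by $\rho$, or coincide after stage $3n+2$. Thus Assumption 1 holds. Both final timers have optimal value one, so $Q^\star$ does not depend on the cue. This proves properties 1 and 2.

**Gaps.** Condition on cue $+$. For a pair of positions with values $v_j^\pm$ under $\pi_j$, define the gap $\Delta_j=\eta(v_j^+-v_j^-)$. If $W_0=[t,t+T)$, the gap at stage $3n+2$ is
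$$\Delta_j^{(0)}=\omega\eta\rho^{3n+1}(\tau_j^t-\tau_j^{t+T}).\tag{13}$$

Consider a switch whose following pair has gap $\Delta$, which we call its input. Its two positions have increments $d_j^\pm=c_j\pm\Delta_j/2$ and the same average of their two action values. Its own gap, the output, is therefore
$$\Delta_j'=\tfrac12\{\tanh(x_j^+/2)\,d_j^+-\tanh(x_j^-/2)\,d_j^-\}.$$
For $\alpha\in[-1,1]$, run (5) with $d_j=c_j+\alpha\Delta_j/2$, and put $z_j=2\partial_\alpha x_j$. Then $\Delta'$ is the average over $\alpha$ of $\widehat\Delta$, where $z_0=0$ and
$$\widehat\Delta_j=\tfrac12\tanh(x_j/2)\Delta_j+\sigma'(x_j)d_jz_j,\qquad z_{j+1}=f_j'(x_j+d_j)(z_j+\Delta_j).\tag{14}$$

### B.6 Response of one switch

Define the *skeleton* of a program by $y=-3$ at epoch $K_0$ and $y_{s+1}=\mathrm{clip}_{[-3,3]}(y_s+2w_s)$. Slot $s$ is

- a *reset* if $y_s=y_{s+1}=\pm3$, in which case our programs have $w_s=\pm1$ with the same sign;
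- *central* if $|y_s|=|y_{s+1}|=1$;
- a *crossing* if it is central and $y_{s+1}=-y_s$.

A slot that is not a crossing has a side $\varsigma_s=\mathrm{sign}(y_s)$. In either program, all but $O(1)$ slots are resets on side $-1$.

**Lemma 10 (Slot rules).** *Suppose $\Delta$ has mass $O(1)$ on the initial segment and on each slot, and mass $o(1)$ on each crossing. For large $K$, uniformly in $\alpha$:*

*(a) The product of the multipliers $f_j'(x_j+d_j)$ is at most $e^{-L/2}$ over a reset. It is $1-o(1)$ over any part of a central slot.*

*(b) If $s$ is not a crossing, then, counting the initial segment as one slot in the sum,*
$$\big|\widehat\Delta-\tfrac12\varsigma_s\Delta\big|_s\le e^{-L/5}\sum_{s'\le s}2^{s'-s}|\Delta|_{s'}.$$

*(c) On a crossing, both $w_s\sum_{j\in s}\sigma'(x_j)d_j$ and $\sum_{j\in s}\sigma'(x_j)|d_j|$ lie in $[1-2\kappa,1+2\kappa]$.*

*Proof.* We first show that $x_j$ stays within $o(L)$ of $L/3$ times the linearly interpolated skeleton. For $j\ge K/8$, Equation (5) gives
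$$f_j(y)\le\min\big\{L+O(1),\ \max(y,-L+\sqrt L)+O(e^{-\sqrt L})\big\},$$
and oddness gives the corresponding lower bound. Compare $x_j$ with the walk $\xi_{j+1}=\mathrm{clip}_{[-L,L]}(\xi_j+\kappa w_s)$. These bounds imply
$$|x_{j+1}-\xi_{j+1}|\le\max\{|x_j-\xi_j|+|d_j-\kappa w_s|,\ \sqrt L\}+O(e^{-\sqrt L}).$$
By (12), the error accumulated over $O(1)$ slots is $o(L)$.

Three slots with $w=-1$ bring $\xi$ to $-L$ and the skeleton to $-3$, from any starting point. Each slot is preceded, within $O(1)$ slots, by such a triple. For the first slots we use the $3T$ epochs before $K_0$. Start $\xi$ at the clipped value of $x$ at the beginning of the triple. Since $\kappa T=2L/3+O(1)$, the tracking claim follows.

On a reset with side $\varsigma$, we have $\log\sigma'(x)=-\varsigma x+O(e^{-L/2})$ at all relevant arguments. The identity in (6) gives
$$\log f_j'(x_j+d_j)\le\varsigma(x_{j+1}-x_j-d_j)+O(e^{-L/2}).$$
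The right side sums to $-2L/3+o(L)$. On a central slot, $|x_j+d_j|\le L/2$, so each multiplier is $1-O(e^{-L/2})$. Since $T=O(L)$, this proves (a).

All but $O(1)$ slots are resets, so (a) and (14) give $|z_j|\le C\sum_{s'\le s}2^{s'-s}|\Delta|_{s'}$ for $j\in s$. Outside crossings, $\varsigma_sx_j\ge L/4$. Hence $\sigma'(x_j)\le e^{-L/4}$ and $|\tanh(x_j/2)-\varsigma_s|\le2e^{-L/4}$. Summing the resulting errors in (14) over the slot proves (b).

On a crossing, $|x_j|\ge L/7$ outside the middle half, so those epochs contribute $o(1)$ to either sum. On the middle half,
$$d_j=\kappa w_s+o(1),\qquad x_{j+1}-x_j=d_j+O(e^{-L/2}).$$
Up to $o(1)$, both sums are therefore Riemann sums for $\int_{\mathbb R}\sigma'=1$ with mesh at most $2\kappa$. The total variation of $\sigma'$ is $1/2$, so the error is at most $\kappa+o(1)$. □

### B.7 Amplification and recall

Let $\Delta^{(i)}$ be the output of level $i$, and put $E_i=\sum_{j\in W_i}\Delta_j^{(i)}$. For a tolerance $\delta$, call $\Delta$ a *pulse of size $E>0$ on $W$* if

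1. its sum over $W$ is $E$;
2. its mass from epoch 0 through the end of $W$ is at most $3E/2$;
3. its mass is at most $\delta E$ on each of the two slots before $W$ and on each slot after $W$.

By (13) and Lemma 9, for $\omega>0$ the gap $\Delta^{(0)}$ is a pulse on $W_0$ with
$$E_0=(1+o(1))\,\omega\eta\rho^{3n+1}T,$$
for some $\delta=\delta_K\to0$. Enlarge this tolerance so that $\delta\ge K^{-\nu/6}\ge e^{-L/6}$, and keep it fixed for all levels.

The initial segment is negligible at every switch. Indeed, $\Delta^{(0)}$ has mass $O(e^{-K/(4B)}E_0)$ there. In (14) we have $|d_j|\le\eta$ and $|z_j|\le\sum_{l<j}|\Delta_l|$, so each switch multiplies this mass by at most $K$. Since $2n\log K\le2cK/\nu$, taking $c\le\nu/(16B)$ makes it $o(E_0)$ at all $2n$ switches.

**Lemma 11 (One level).** *For large $K$, if $\Delta^{(i-1)}$ is a pulse on $W_{i-1}$ of size $E\in[E_0,E^\star]$, then $\Delta^{(i)}$ is a pulse on $W_i$ of size at least $NE/4$.*

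*Proof.* Use the slot numbering of level $i$. All estimates are uniform in $\alpha$, so they pass from $\widehat\Delta$ to the output gap.

*The repeater.* Its crossings are the slots $5r$, which come after $W_{i-1}$, so Lemma 10 applies. The two slots before $W_{i-1}$ each have input mass at most $\delta E$, and the first of them is a reset. Thus $z=o(E)$ when $W_{i-1}$ begins. Every slot from then through $5N$ is central. By (a) and (14),
$$z_j=E+o(E)\quad\text{on slots }1,\dots,5N.$$
Rules (b) and (c) give three facts about the output $\Delta'$:

- Its mass through slot 0 is at most $\tfrac34E+o(E)$.
- On slot $5r$, its mass is at most $(1+2\kappa+o(1))E$, and $(-1)^{r+1}\sum_j\Delta_j'\ge(1-2\kappa-o(1))E$.
- On every other slot $s\ge1$, its mass is at most $\tfrac12\delta E+O(e^{-L/5}E)\le\delta E$.

*The rectifier.* Its input is $\Delta'$ and its crossings are the slots $5r-2$, so Lemma 10 applies again. Slot $5r-4$ is a reset, and slots $5r-4,5r-3,5r-2$ each have input mass at most $\delta E$. Hence $z_j=o(E)$ throughout each crossing. By (c), the output there has mass $o(E)$.

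Slot $5r$ is not a crossing, and its side is $(-1)^{r+1}$. By (b), the $N$ alternating inputs now contribute with the same sign:
$$E_i\ge\tfrac N2(1-2\kappa)E-o(E)\ge(0.49N-o(1))E\ge\tfrac N4E.$$
The output mass through slot $5N$ is at most
$$\tfrac38E+\tfrac N2(1+2\kappa)E+o(E)\le(0.375+0.51N+o(1))E\le\tfrac32E_i,$$
where the last step uses $N\ge4$. Finally, slots 1 and 2 and all slots after $5N$ are not crossings and have input mass at most $\delta E$. Rule (b) bounds their output mass by $\delta E\le\delta E_i$. □

To prove Theorem 5, note that each $E_i$ is continuous in $\omega$ and vanishes at $\omega=0$. Suppose $\max_iE_i<E^\star$ at $\omega=1$. Lemma 11 then applies at every level and gives
$$E_n\ge(N/4)^nE_0\ge\eta\rho T/2.$$
This exceeds $E^\star$ for large $K$, a contradiction. Hence some $\omega\in(0,1]$ has $\max_iE_i=E^\star$. At this value Lemma 11 applies at every level, the sizes increase, and $\Delta^{(n)}$ is a pulse of size $E^\star$.

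The query logit follows (5) with $d_j=\Delta_j^{(n)}$. The mass before $W_n$ is at most $E^\star/2$, and $|f_j(y)|\le|y|$. Thus $x\ge-E^\star/2$ when $W_n$ begins. During $W_n$, the arguments of $f_j$ are at most $3E^\star/2$ in absolute value. By (6), mixing changes the logit by $O(Te^{-L})=o(1)$ in total over this window. Therefore
$$x_K\ge E^\star/2-o(1)\ge2E^\star/5,\qquad\sigma(x_K)\ge\frac{1+\tanh(E^\star/5)}2>\frac{1+\epsilon}2.$$
Under cue $-$ the tracks exchange roles, so every gap and the query logit change sign. This proves property 3. Two histories with opposite cues and the same idle actions share their last $n$ tuples, so $m_\epsilon(\pi_K)>n$. □

To prove Theorem 6, the upper bound is Theorem 3. Theorem 5 with $n=\lfloor cK/L\rfloor$ gives $M(K,\gamma)\ge cK/L$ whenever $cK/L\ge1$.

For the logarithmic term, reveal the sign, let it evolve as above for $D$ idle transitions, and reward a correct guess of its current value. The action agreeing with the cue has constant increment $d_j=\eta\rho^D$. By (7), the action laws under the two cues are at distance at least
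$$\tanh(\eta K\rho^D/2)-2K\gamma.$$
This exceeds $\epsilon$ for $D\le\log K/\log(1/\rho)-O(1)$. The larger of the two lower bounds is at least half their sum. □

Finally, both constructions can be given positive Bayes normalizers. Use a common set of position labels at every stage, and let each transition jump to a uniform position with a small probability. Beliefs with known position still form an invariant set on which the filter contracts by $\rho$. For fixed $K$, the action probabilities at the two compared histories are continuous in the jump probability. Their separation is strict, so the lower bounds on $m_\epsilon$ persist.
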